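# Optimistic Primal-Dual Methods for Concave CMDP with Polylogarithmic Smoothed Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning in Concave Constrained Markov Decision Processes (Concave CMDPs) with unknown transitions. After $T$ episodes, the best worst-case optimality gap is of order $T^{-1/2}$. We show that only nearly degenerate instances force this rate. Take any finite MDP with Lipschitz concave utilities and a Slater point, add a random linear reward of size $\alpha$, and shift the utilities by a random vector of size $\alpha$. The proposed Optimistic Self-Correcting Primal-Dual Algorithm (OSC-PD) then attains an expected gap of $\widetilde{\mathcal O}(\min\{T^{-1/2},(\alpha T)^{-1}\})$ with zero constraint violation. The hidden factor is polynomial in the problem parameters and involves no sub-optimality gap, curvature, or condition number. For smooth, strongly concave objectives, the random reward can be omitted, and the rate becomes $\widetilde{\mathcal O}(T^{-2/3})$. We prove that these rates are optimal up to logarithms and that both perturbations are needed for the fastest one.

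## 1 Introduction

Many goals in Reinforcement Learning (RL), including exploration, imitation, and fairness, are concave functions of the state-action occupancy measure [11, 26, 27]. When safety requirements of the same form are added, the result is a Concave CMDP, which extends the linear CMDP model [3].

Ying, Guo, Lee, Ding, Lavaei, and Shen [25] analyze primal-dual policy gradient methods for this problem. With exact gradients, their rate is $\mathcal O(T^{-1/3})$, or $\mathcal O(T^{-1/2})$ for strongly concave objectives. With sampled trajectories it is $\widetilde{\mathcal O}(T^{-1/4})$, and strong concavity gives their analysis no gain. They ask for lower bounds, and whether geometric structure can speed up convergence. In the tabular case, optimistic methods reach $\widetilde{\mathcal O}(T^{-1/2})$ [1, 6], which cannot be improved in the worst case.

| Setting | Objective | Optimality Gap | Lower Bound | Constraint Violation |
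|---|---|---|---|---|
| Worst case | Concave | $\widetilde{\mathcal O}(T^{-1/2})$ | $\Omega(T^{-1/2})$ | $0$ |
| Random shift | Smooth, strongly concave | $\widetilde{\mathcal O}(T^{-2/3})$ | $\Omega(T^{-2/3})$ | $0$ |
| Random shift and reward | Concave | $\widetilde{\mathcal O}((\alpha T)^{-1})$ | $\Omega((\alpha T)^{-1})$ | $0$ |

*Table 1: Guarantees of OSC-PD, with the same tuning in every row. The perturbation size $\alpha$ is fixed in the second row and is at least $T^{-1/2}$ in the third.*

This paper shows that almost every concave CMDP already has the geometry needed for a rate of $1/T$. Three difficulties arise. First, a general concave program has no optimal basis to identify and no gap between vertices. Second, the objective may be linear or nonsmooth, and the Lagrangian may have a whole face of maximizers. Even Euclidean strong concavity is too weak, because it gives little control at rarely visited states. Third, the value of a constraint can only be estimated to accuracy $T^{-1/2}$, so a safety margin based on confidence intervals is too expensive.

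Our results appear in Table 1 and are as follows.

- **Polylogarithmic smoothed regret (Theorem 4.7).** For every transition kernel, a perturbation of size $\alpha$ reduces the expected optimality gap to $\widetilde{\mathcal O}(1/(\alpha T))$. The main step shows that the perturbation creates quadratic growth in *Hellinger distance*, with polynomial constants.
- **The value of strong concavity (Theorems 4.7 and 6.1).** Strong concavity in the occupancy measure improves the sample-based rate, and the optimal exponent is $2/3$.
- **Zero violation on every instance (Theorem 5.1).** A margin of order $\widetilde{\mathcal O}(1/T)$ suffices under Slater's condition, with no perturbation.

Our method is tabular and model-based, so it does not cover the general parameterizations of [25]. We also measure violation differently: on the realized trajectories, or in expectation. The criterion of [25] takes the positive part before the expectation, and Theorem 6.2 shows that no algorithm beats $T^{-1/2}$ under it.

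### 1.1 Related work

**RL with General Utilities.** Square-root regret is known for bandits with concave rewards [2] and for tabular MDPs [1, 6, 7]. Linear function approximation is studied in [16]. Utilities of the realized occupancy measure appear in [2, 7, 21], and recent gradient methods for hidden convex constraints in [9, 24]. Rates of order $1/T$ are known for unconstrained bandits under a gap condition or under strong convexity with an interior optimum [5], and for entropy-regularized MDPs [23].

**CMDP.** The closest work is that of Jiang and Ye [13], who prove logarithmic regret and violation for *linear* CMDPs by identifying an optimal basis. Their constants depend on a gap between corner points and on the conditioning of the constraint matrix. Related instance-dependent bounds hold for bandits with knapsacks [15] and for online allocation under second-order growth [17]. We know of no earlier logarithmic bound for general concave CMDPs, nor of a smoothed bound with polynomial constants for linear ones. Our correction step is the self-adjusting control of Jasin [12].

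**Smoothed analysis.** The framework is due to Spielman and Teng [22] and has been applied to contextual bandits [14]. Lemma 4.5 is a continuous analogue of the isolation lemmas of [4, 20]. Qualitative second-order growth under tilts and shifts is known to be generic for semialgebraic problems [8]. We also use Minty's change of variables [19]. Inequality (3.4) extends a standard Hellinger change-of-measure bound [10] to nonlinear functions, and the exponent $2/3$ arises as it does under margin conditions in classification [18].

### 1.2 Notations

There are $S$ states, $A$ actions, and $N=SA$ pairs $z=(s,a)$. Let $\Delta$ be the simplex over pairs, and let $[x]_+=\max\{x,0\}$. Powers and positive parts of vectors act entrywise. For distributions $x,x'$, set
$$d_1(x,x')=\|\sqrt x-\sqrt{x'}\|_2,\qquad d_2(x,x')=\|x-x'\|_2 .$$
Then $d_2\le\|x-x'\|_1\le 2d_1$. The letter $c$ denotes positive numerical constants. We write $a\lesssim b$ if $a\le Qb$ for a universal polynomial $Q$ in $S$, $A$, $\log T$, and the parameters $H,m,M,1/\xi$ of Section 2. The polynomial depends on nothing else, and $\widetilde{\mathcal O}$ hides the same factors.

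### 1.3 Organizations

Section 2 sets up the problem, and Section 3 gives the algorithm. Sections 4 and 5 bound the optimality gap and the violation. Section 6 gives lower bounds, and Section 7 concludes. All proofs are in the supplementary materials.

## 2 Problem Formulation

**Standard CMDP.** Fix a kernel $P$, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The normalized occupancy measures of stationary policies form the polytope [3]
$$\Lambda(P)=\Big\{\lambda\in\Delta:\ \sum_a\lambda(s,a)=(1-\gamma)\rho(s)+\gamma\sum_zP(s|z)\lambda(z)\ \ \forall s\Big\}.$$
We write $\Lambda=\Lambda(P)$. A point $\lambda$ is induced by the policy $\pi(a|s)\propto\lambda(s,a)$, taken uniform at states of zero mass. A standard CMDP is a linear program over $\Lambda$.

**Concave CMDP.** Let $\phi:\Delta\to\mathbb R^m$ and $F,G:\mathbb R^m\to\mathbb R$. We study
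$$f^\star=\max_{\lambda\in\Lambda}\ f(\lambda):=\langle r,\lambda\rangle+F(\phi(\lambda))\quad\text{s.t.}\quad g(\lambda):=G(\phi(\lambda))\ge0. \tag{2.1}$$
Several constraints are merged into $G$ by taking their minimum. This form lets one proof cover two classes of utilities.

**Assumption 2.1 (Utility function).** For some $M\ge1$, we have $\|r\|_\infty\le M$, and each $\phi_i$ is continuously differentiable with $|\phi_i|\le M$ and $\|\nabla\phi_i\|_\infty\le M$ on $\Delta$. In addition, one of the following holds.

- ***(I) Lipschitz utilities.*** The map $\phi$ is affine on $\mathbb R^N$, and $F,G$ are concave and $M$-Lipschitz for $\|\cdot\|_\infty$.
- ***(II) Smooth utilities.*** We have $F(y)=y_1$ and $G(y)=\min_{i\ge2}y_i$. For all $i$ and all $x,x'\in\Delta$,
$$0\le\phi_i(x)+\langle\nabla\phi_i(x),x'-x\rangle-\phi_i(x')\le M\,d_1(x,x')^2 .$$

With $\phi(\lambda)=\lambda$, class (I) contains all Lipschitz concave objectives and constraints on $\mathbb R^N$. Class (II) contains the concave utilities with Lipschitz gradients considered in [25].

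**Example 1 (Budgeted control).** A standard CMDP lies in both classes. The coordinates of $\phi$ are the return and the slack of each budget.

**Example 2 (Imitation near a safe region).** Take $\phi(\lambda)=\lambda$, $F(y)=-\|y-\lambda_e\|_1$, and $G(y)=d_0-\operatorname{dist}(y,\mathcal C)$ for an expert $\lambda_e$ and a convex set $\mathcal C$. This nonsmooth problem lies in class (I).

**Learning protocol.** The learner knows $\rho$, $\gamma$, and the utilities, but not $P$. In episode $t=1,\dots,T$, where $T\ge2$, it runs a stationary policy with occupancy measure $\lambda_t\in\Lambda$. The episode starts from $\rho$ and stops with probability $1-\gamma$ after each observed transition.

Let $X_t$ be the vector of visit counts of episode $t$, divided by $H$. Given the past, $X_t$ has mean $\lambda_t$, and the last pair visited has law $\lambda_t$. The realized occupancy measure is $\widehat\lambda_T=\frac1T\sum_tX_t$. We define
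$$\mathrm{Gap}_T=f^\star-\mathbb E f(\widehat\lambda_T)\ \text{ in class (I)},\qquad \mathrm{Gap}_T=f^\star-\mathbb E\Big[\frac1T\sum_tf(\lambda_t)\Big]\ \text{ in class (II)}.$$
The regret is $T\cdot\mathrm{Gap}_T$.

**Smoothed instances.** Let $\alpha\in(0,1]$. An adversary chooses $P,F,G$, a map $\phi^0$, and axis-parallel cubes of side $\alpha$ in $\mathbb R^N$ and $\mathbb R^m$. The reward $r$ and a shift $u$ are then drawn independently and uniformly from these cubes, and $\phi=\phi^0+u$. We require Assumptions 2.1 and 2.2 to hold with the same constants for every draw.

In Example 1 the shift perturbs the budgets. In Example 2 it translates the expert and the safe region. The kernel is never perturbed, and $f^\star$ is the optimal value of the drawn instance.

### 2.1 Lagrangian Duality

**Assumption 2.2 (Slater's condition).** For a known $\xi\in(0,1]$, some $\widetilde\lambda\in\Lambda$ satisfies $g(\widetilde\lambda)\ge\xi$.

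The point $\widetilde\lambda$ need not be known. Set $C=8M^2/\xi$ and $R=(1+C)M$. For $\delta\ge0$, define
$$\Phi_\delta(y)=F(y)+C\min\{G(y)-\delta,0\}.$$
This function is concave and $R$-Lipschitz. With $\Phi=\Phi_0$, we have $0\le\Phi-\Phi_\delta\le C\delta$. Let $\Phi_*(\mu)=\sup_y\{\Phi(y)-\langle\mu,y\rangle\}$, and put
$$J(\lambda,v)=\langle r,\lambda\rangle+\Phi(\phi(\lambda)+v),\qquad L(\lambda,\mu)=\langle r,\lambda\rangle+\langle\mu,\phi(\lambda)\rangle+\Phi_*(\mu).$$
The dual function is $D(\mu)=\max_{\lambda\in\Lambda}L(\lambda,\mu)$.

**Lemma 2.3 (Multipliers).** *Let $x$ maximize $\langle r',\cdot\rangle+\Phi_\delta(\phi(\cdot)+v)$ over $\Lambda(P')$, for any $r',v,P'$. Then $\Phi_\delta$ has a supergradient $\mu$ at $\phi(x)+v$, with $\|\mu\|_1\le R$, such that $\langle r',\cdot\rangle+\langle\mu,\phi(\cdot)\rangle$ is concave and is maximized over $\Lambda(P')$ at $x$. Consequently, $L$ has a saddle point, and*
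$$\max_{\lambda\in\Lambda}J(\lambda,v)=\min_\mu\{D(\mu)+\langle\mu,v\rangle\}. \tag{2.2}$$

We fix a saddle point $(\lambda^\star,\mu^\star)$ and denote its value by $J^\star$. Since $J(\cdot,0)=f$ at feasible points, $J^\star\ge f^\star$.

## 3 Safe Policy Search Beyond the Square-Root Rate

### 3.1 Optimistic Self-Correcting Primal-Dual Algorithm

Let $n_t(z)$ count the visits to $z$ before episode $t$. Let $\widehat P_t$ be the empirical kernel, chosen arbitrarily where $n_t(z)=0$. For sufficiently large numerical constants $c_0$ and $c_1$, set
$$\iota=c_0\log(2NmHT),\qquad h_t(z)=\min\Big\{\sqrt2,\sqrt{S\iota/n_t(z)}\Big\},$$
$$B=200RMH^3,\qquad \delta=\frac{c_1B^2H^2NS\iota^3}{\xi T}.$$

> **Algorithm 1 (OSC-PD).** Set $v_1=0$. For $t=1,\dots,T$:
>
> 1. Choose $x_t\in\arg\max_{x\in\Lambda(\widehat P_t)}\ \langle r+Bh_t,x\rangle+\Phi_\delta(\phi(x)+v_t)$, breaking ties measurably.
> 2. Run the policy induced by $x_t$ for one episode and observe $X_t$.
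> 3. Set $\zeta_t=\nabla\phi(x_t)(X_t-x_t)$. If $t<T$, set $v_{t+1}=v_t+\zeta_t/(T-t)$.

**Stage 1** (line 1) solves one convex program. Its multiplier $\mu_t$ is given by Lemma 2.3.

**Stage 2** (line 2) collects one trajectory. It yields the estimate $\widehat\phi_t:=\phi(x_t)+\zeta_t$ of $\phi(\lambda_t)$. For affine $\phi$, this is the realized value $\phi(X_t)$.

**Stage 3** (line 3) spreads the prediction error $\zeta_t$ over the remaining episodes. Put $y_t=\phi(x_t)+v_t$. Since $\sum_tv_t=\sum_{t<T}\zeta_t$,
$$\bar\phi:=\frac1T\sum_t\widehat\phi_t=\frac1T\sum_ty_t+\frac{\zeta_T}{T}. \tag{3.1}$$
Thus the outcome agrees with the plan except for the error of the last episode.

### 3.2 Exploiting the Hidden Curvature

Let $\psi(y)=\Phi_*(\mu^\star)+\langle\mu^\star,y\rangle-\Phi(y)$. This function is nonnegative, is $2R$-Lipschitz, and vanishes at $\phi(\lambda^\star)$. For $\lambda\in\Lambda$, define
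$$\Gamma(\lambda,v)=J^\star+\langle\mu^\star,v\rangle-J(\lambda,v)=\big[J^\star-L(\lambda,\mu^\star)\big]+\psi(\phi(\lambda)+v)\ge0,$$
and let $\omega(v)=\min_{\lambda\in\Lambda}\Gamma(\lambda,v)$. The quantity $\Gamma$ is the loss after removing the first-order effect of the offset $v$. By (3.1), that effect nearly cancels in expectation.

**Definition 3.1.** Let $p\in\{1,2\}$, $\sigma\in(0,1]$, and $\beta\ge1$. An instance is *$(p,\sigma,\beta)$-regular* at horizon $T$ if, for all $\lambda\in\Lambda$ and $v\in\mathbb R^m$,
$$\sigma\,d_p(\lambda,\lambda^\star)^2\le\Gamma(\lambda,v)+\beta\|v\|_\infty^2+N/T, \tag{3.2}$$
$$\omega(v)\le\beta\|v\|_\infty^2. \tag{3.3}$$

Put $W_t=\langle h_t^2,x_t\rangle$. The usual analysis of optimism pays the entire bonus, which is of order $\sqrt{W_t}$. We pay it only on the part of $x_t$ that exceeds a suitable comparator. Under regularity with $p=1$, this costs order $W_t$, and $\sum_tW_t$ is polylogarithmic.

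Since $x_t$ need not lie in $\Lambda$, we extend the Lagrangian gap to the whole simplex.

**Lemma 3.2.** *There are $\Psi:\Delta\to[0,\infty)$ and $V\in\mathbb R^S$, with $\|V\|_\infty\le2RMH$, such that for every kernel $P'$ and every $x\in\Lambda(P')$,*
$$\Psi(x)=J^\star-L(x,\mu^\star)+\gamma\langle(P'-P)V,x\rangle .$$
*Moreover, for all $x,x'\in\Delta$,*
$$\Psi(x')\le5\Psi(x)+30RMH\,d_1(x,x')^2. \tag{3.4}$$

## 4 Convergence Analysis

Assumptions 2.1 and 2.2 are in force throughout Sections 4 and 5, and all statements concern Algorithm 1. We first treat a fixed instance and then show that smoothed instances are regular.

### 4.1 Regular setting

**Lemma 4.1.** *There is an event $\mathcal G$ of probability at least $1-T^{-2}$ on which, for all $t$ and $z$,*
$$d_1\big(\widehat P_t(\cdot|z),P(\cdot|z)\big)\le h_t(z),\qquad \|\zeta_t\|_\infty\le2M\iota,$$
$$\sum_tW_t\le cH^2NS\iota^2,\qquad \sum_t\|v_t\|_\infty^2\le cM^2H^4NS\iota^3 .$$
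*The constant $c$ does not depend on $c_1$.*

Define
$$\epsilon_t=W_t+\|v_t\|_\infty^2+1/T,\qquad \Gamma_t=\Psi(\lambda_t)+\psi(y_t)=\Gamma\big(\lambda_t,\,y_t-\phi(\lambda_t)\big).$$
On $\mathcal G$, we have $\sum_t\epsilon_t\lesssim1$. The next two lemmas bound the loss of one episode and relate it to the optimality gap.

**Lemma 4.2.** *On $\mathcal G$, $\Gamma_t\lesssim\sqrt{\epsilon_t}$ for all $t$. If the instance is $(p,\sigma,\beta)$-regular, then also*
$$\Gamma_t\lesssim\beta\epsilon_t+\sigma^{-1/(2p-1)}\epsilon_t^{\,p/(2p-1)} .$$

**Lemma 4.3.** *$\mathrm{Gap}_T\lesssim\frac1T+\frac1T\,\mathbb E\big[\mathbb 1_{\mathcal G}\sum_t\Gamma_t\big]$.*

**Theorem 4.4 (Regular setting).** *Every instance satisfies $\mathrm{Gap}_T\lesssim T^{-1/2}$. Every $(p,\sigma,\beta)$-regular instance satisfies*
$$\mathrm{Gap}_T\lesssim\frac\beta T+\sigma^{-1/(2p-1)}\,T^{-p/(2p-1)} .$$

The algorithm does not use $p$, $\sigma$, or $\beta$. This matters below, where $\sigma$ and $\beta$ are random and depend on the unknown kernel.

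### 4.2 Smoothed setting

A single random coefficient creates growth in the corresponding coordinate, whatever the rest of the objective is.

**Lemma 4.5 (Isolation).** *Let $\mathcal X$ be a compact metric space. Let $I:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$, and let $\kappa:\mathcal X\to[0,1]$ be continuous. Put $I_\theta=I+\theta\kappa$, and fix $\nu,b>0$. For all $\theta\in\mathbb R$ outside a set of measure at most $6\log(1+1/\nu)/b$, every maximizer $x_\theta$ of $I_\theta$ satisfies*
$$\frac{(\kappa(x)-\kappa(x_\theta))^2}{\max\{\kappa(x),\kappa(x_\theta)\}+\nu}\le4b\,\big[I_\theta(x_\theta)-I_\theta(x)\big]\qquad\forall x\in\mathcal X .$$

The denominator makes the growth stronger at small coordinates, which produces the Hellinger distance. The lemma cannot be applied directly to $L(\cdot,\mu^\star)$, because $\mu^\star$ depends on $r$. We apply it to a Moreau envelope of the objective, after a change of variables that absorbs $\mu^\star$ into the shift.

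**Lemma 4.6.** *Let $K\ge1$ and $\eta_K=160N^2m^3R^2\log(1+T)/(\alpha K)$. A smoothed instance is $(1,1/K,K)$-regular with probability at least $1-\eta_K$. If $r$ is fixed and only $u$ is random, then (3.3) holds with $\beta=K$ with probability at least $1-\eta_K$.*

We now state the main result.

**Theorem 4.7 (Smoothed setting).** *For every kernel $P$ and every choice of utilities in class (I) or (II), the smoothed instance satisfies*
$$\mathbb E_{r,u}\big[[\mathrm{Gap}_T]_+\big]\lesssim\min\Big\{\frac1{\sqrt T},\ \frac1{\alpha T}\Big\}. \tag{4.1}$$
*For almost every $(r,u)$, the regret is at most polylogarithmic in $T$ as $T\to\infty$.*

*Suppose instead that $r$ is fixed, the utilities are in class (II), and $f$ is $\sigma$-strongly concave for $\|\cdot\|_2$, with $\sigma\le1$. Then*
$$\mathbb E_u\big[[\mathrm{Gap}_T]_+\big]\lesssim\sigma^{-1/3}T^{-2/3}+\frac1{\alpha T}. \tag{4.2}$$

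By (4.1), an expected gap of $\epsilon$ needs $\widetilde{\mathcal O}(1/(\alpha\epsilon))$ transitions. An unconstrained smooth problem is encoded by a constant positive constraint, and the shift then has no effect. In that case (4.2) is a worst-case bound of order $\sigma^{-1/3}T^{-2/3}$.

**Remark 4.8.** The learner cannot obtain a fast worst-case rate by perturbing the instance itself. That would add a bias of order $\alpha$, and balancing it against (4.1) returns $T^{-1/2}$.

## 5 Zero Constraint Violation

By (3.1), it is enough to make the planned values $y_t$ feasible on average. Slater's condition forces $G(y_t)\ge\delta$ unless the bonus or the offset is large. The total shortfall is therefore polylogarithmic, and the margin $\delta=\widetilde{\mathcal O}(1/T)$ absorbs it.

**Theorem 5.1.** *Let $T$ be large enough that $\delta\le\xi/4$. On every instance,*
$$\mathbb P\big(G(\bar\phi)\ge0\big)\ge1-T^{-2}\qquad\text{and}\qquad G\Big(\mathbb E\Big[\frac1T\sum_t\phi(\lambda_t)\Big]\Big)\ge0 .$$
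*In class (I), the first statement says that $g(\widehat\lambda_T)\ge0$ with probability at least $1-T^{-2}$. In class (II), the second says that $\mathbb E\sum_t\phi_i(\lambda_t)\ge0$ for every constraint $i\ge2$.*

The required size of $T$ is polynomial in the problem parameters. These guarantees concern the whole run, and individual episodes may be infeasible.

## 6 Lower Bounds

For any algorithm, let $\bar\lambda=\mathbb E[\frac1T\sum_t\lambda_t]\in\Lambda$. Jensen's inequality gives $\mathrm{Gap}_T\ge f^\star-f(\bar\lambda)$ in both classes. All instances below have three states, two actions, $\gamma=1/2$, and numerical values of $M$ and $\xi$.

**Theorem 6.1 (Optimality of the rates).** *For every algorithm and every $T\ge2$, the following hold, even without constraints.*

- ***(I)*** *For each $\alpha\in[0,1/4]$, some smoothed instance has $\mathbb E_{r,u}[f^\star-f(\bar\lambda)]\ge c\min\{T^{-1/2},(\alpha T)^{-1}\}$.*
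- ***(II)*** *Some instance with a smooth, $\frac12$-strongly concave objective has $f^\star-f(\bar\lambda)\ge cT^{-2/3}$.*

Here $\alpha=0$ means no perturbation. The shift plays no role in these instances, so that case shows that (4.1) needs the random reward. The shift and our notion of violation are needed as well.

**Theorem 6.2.** *For every algorithm and all large $T$, the following hold for linear CMDPs with one constraint and rewards perturbed with $\alpha=1/4$.*

- ***(I)*** *Without the shift, there are two kernels such that, for every draw of $r$, either $g(\bar\lambda)<0$ under the first or $f^\star-f(\bar\lambda)\ge c/\sqrt{T\log T}$ under the second.*
- ***(II)*** *With the shift, some smoothed instance has*
$$\mathbb E_{r,u}\Big[f^\star-f(\bar\lambda)+6\,\mathbb E\Big[\Big[-\frac1T\sum_tg(\lambda_t)\Big]_+\Big]\Big]\ge cT^{-1/2}.$$

## 7 Conclusion

We showed that the optimal smoothed rate for tabular concave CMDPs is $\min\{T^{-1/2},(\alpha T)^{-1}\}$, up to logarithms and polynomial factors in the problem parameters. It is attained with zero constraint violation and without knowledge of $\alpha$. Strong concavity can replace the random reward, at the optimal rate $T^{-2/3}$.

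We did not optimize the polynomial factors, and their best values remain open. It is also open whether a model-free policy gradient method attains these rates, and whether they extend to function approximation.

# SUPPLEMENTARY MATERIALS

Appendices A–D prove the results in the order in which they were stated. Appendix E collects standard tools.

## A Supplementary Materials for Sections 2 and 3

### A.1 Proof of Lemma 2.3

Let $\mathcal U$ be the set of supergradients of $\Phi_\delta$ at $\phi(x)+v$. It is a nonempty compact convex subset of the $\ell_1$-ball of radius $R$. The directional derivative of the objective at $x$ towards any $x'\in\Lambda(P')$ is
$$\min_{\mu\in\mathcal U}\langle r'+\nabla\phi(x)^\top\mu,\ x'-x\rangle\le0 .$$
By the bilinear minimax theorem, a single $\mu\in\mathcal U$ makes this inner product nonpositive for all $x'$.

The function $\langle\mu,\phi\rangle$ is affine in class (I). In class (II) it is concave, because $\Phi_\delta$ is nondecreasing and hence $\mu\ge0$. The first-order condition therefore makes $x$ a global maximizer.

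Finally, $\Phi(y)\le\Phi_*(\mu)+\langle\mu,y\rangle$ for all $\mu$, with equality when $\mu$ is a supergradient at $y$. Applying the first part with $\delta=0$, $r'=r$, and $P'=P$ gives (2.2). The case $v=0$ gives a saddle point. ∎

### A.2 Proof of Lemma 3.2

Let $r^\star=\nabla_\lambda L(\lambda^\star,\mu^\star)$, so that $\|r^\star\|_\infty\le2RM$. Let $V$ be the optimal discounted value function for the kernel $P$ and the reward $r^\star$. Then $\|V\|_\infty\le2RMH$. Since $\lambda^\star$ maximizes $\langle r^\star,\cdot\rangle$ on $\Lambda$, we have $\langle r^\star,\lambda^\star\rangle=(1-\gamma)\langle\rho,V\rangle$. Define
$$\Psi(x)=\big[J^\star+\langle r^\star,x-\lambda^\star\rangle-L(x,\mu^\star)\big]+\sum_{s,a}x(s,a)\big[V(s)-r^\star(s,a)-\gamma PV(s,a)\big].$$
The first term is nonnegative by concavity, and the second by the Bellman equation. For $x\in\Lambda(P')$, the flow equations give
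$$\sum_{s,a}x(s,a)V(s)=(1-\gamma)\langle\rho,V\rangle+\gamma\langle P'V,x\rangle,$$
which proves the stated identity.

For (3.4), let $\chi(x,x')=\sum_z(x'-x)^2/(x+x')$, with $0/0=0$. Then $d_1^2\le\chi\le2d_1^2$. Put $q=\nabla\Psi(x)-\langle\nabla\Psi(x),x\rangle\mathbf 1$. Since $\|\nabla\Psi\|_\infty\le6RMH$, we have $\|q\|_\infty\le12RMH$, and also $\langle q,x\rangle=0$. Assumption 2.1 gives
$$\Psi(x'')\le\Psi(x)+\langle q,x''-x\rangle+RM\chi(x,x'')\qquad\forall x''\in\Delta. \tag{A.1}$$

Write $\chi=\chi(x,x')\le2$ and $\vartheta=(x'-x)/(x+x')\in[-1,1]^N$. With entrywise products,
$$x'-x=2x\vartheta+(x'-x)\vartheta .$$
The last vector is nonnegative and sums to $\chi$, so $\langle x,\vartheta\rangle=-\chi/2$. Let $k=1+\chi/2\in[1,2]$. The reflected point $x''=x(1-\vartheta)/k$ lies in $\Delta$, and
$$\chi(x,x'')\le k^{-2}\big\langle x,(\vartheta+\chi/2)^2\big\rangle\le k^{-2}\langle x,\vartheta^2\rangle\le\chi/k^2 .$$
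Using $\Psi(x'')\ge0$ in (A.1), we get $\langle q,x\vartheta\rangle\le2\Psi(x)+RM\chi$. Now apply (A.1) to $x'$:
$$\Psi(x')\le\Psi(x)+2\langle q,x\vartheta\rangle+12RMH\chi+RM\chi\le5\Psi(x)+15RMH\chi .\qquad∎$$

## B Supplementary Materials for Section 4

### B.1 Proof of Lemma 4.1

We intersect four events. Each fails with probability at most $T^{-2}/4$ when $c_0$ is large.

*Episode lengths.* The length $\ell_t$ is geometric with mean $H$, so $\mathbb P(\ell_t>Hx)\le e^{1-x}$. We may therefore assume that $\ell_t\le H\iota$ for all $t$. The bound on $\zeta_t$ follows from
$$\|\zeta_t\|_\infty\le M(1+\ell_t/H). \tag{B.1}$$

*Kernels.* Generate the successive transitions out of each pair from an i.i.d. sequence. Apply Lemma E.2(a) with a union bound over $z$ and over sample sizes $n\le TH\iota$. Since $d_1\le\sqrt2$ always holds, this gives the kernel bound.

*Widths.* Let $z_t$ be the last pair visited in episode $t$. The count $n_t(z)$ is at least the number of earlier episodes that ended at $z$. Hence
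$$\sum_th_t(z_t)^2\le N\big(2+S\iota(1+\log T)\big).$$
As $z_t$ has conditional law $\lambda_t$, Lemma E.2(b) gives $\sum_t\langle h_t^2,\lambda_t\rangle\le cNS\iota^2$.

The measures $x_t$ and $\lambda_t$ belong to the same policy under $\widehat P_t$ and $P$. The inequality $x\le2\lambda+2(\sqrt x-\sqrt\lambda)^2$ and Lemma E.1 give
$$W_t\le2\langle h_t^2,\lambda_t\rangle+4d_1(x_t,\lambda_t)^2\le18H^2\langle h_t^2,\lambda_t\rangle .$$

*Offsets.* The conditional mean of $\zeta_k$ is $\bar\zeta_k=\nabla\phi(x_k)(\lambda_k-x_k)$. By Lemma E.1, $\|\bar\zeta_k\|_\infty\le2MH\sqrt{W_k}$. Write
$$v_t=\sum_{k<t}\frac{\zeta_k-\bar\zeta_k}{T-k}+\sum_{k<t}\frac{\bar\zeta_k}{T-k}.$$
Each coordinate of $\zeta_k-\bar\zeta_k$ is a martingale difference bounded by $M(1+\ell_k/H)$. Also, $\sum_{k<t}(T-k)^{-2}\le2/(T-t+1)$. By Lemma E.2(c) and a union bound, the first sum has norm at most $M\iota/\sqrt{T-t+1}$ for all $t$. Applying Lemma E.2(d) to the second sum gives
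$$\sum_t\|v_t\|_\infty^2\le2M^2\iota^2(1+\log T)+32M^2H^2\sum_tW_t .\qquad∎$$

### B.2 Proof of Lemma 4.2

Fix $t$, and write $x,h,W$ for $x_t,h_t,W_t$. Note that $\langle h,x\rangle\le\sqrt W$.

*Step 1: the comparator.* Let $w=\mu_t-\mu^\star$, so that $\|w\|_1\le2R$. Set
$$v=v_t-2MH\langle h,x\rangle\operatorname{sign}(w).$$
Choose $\lambda'\in\Lambda$ with $\Gamma(\lambda',v)=\omega(v)$. Let $x'\in\Lambda(\widehat P_t)$ be the occupancy measure, under $\widehat P_t$, of the policy induced by $\lambda'$. Put
$$y'=\phi(\lambda')+v,\qquad Y_+=\langle h,[x-x']_+\rangle,\qquad Y_-=\langle h,[x'-x]_+\rangle .$$
Lemma E.1 applies to all policies at once. With $h\le\sqrt2$, it gives
$$d_1(x,\lambda_t)^2\le4H^2W,\qquad d_1(x',\lambda')^2\le4H^2(W+\sqrt2\,Y_-), \tag{B.2}$$
and $\|\phi(\lambda')-\phi(x')\|_\infty\le2MH(\langle h,x\rangle+Y_-)$. By the choice of $v$,
$$\langle w,\ v-v_t+\phi(\lambda')-\phi(x')\rangle\le4RMH\,Y_- . \tag{B.3}$$
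Both $v$ and $v':=y_t-\phi(\lambda_t)$ have $\ell_\infty$-norm at most $\|v_t\|_\infty+2MH\sqrt W\lesssim\sqrt{\epsilon_t}$.

*Step 2: optimality of the plan.* Let $e=\gamma(\widehat P_t-P)V$, so that $|e|\le4RMH\,h$. By Lemma 2.3,
$$\langle r+Bh,x-x'\rangle+\langle\mu_t,\phi(x)-\phi(x')\rangle\ge0 .$$
Combined with the identity in Lemma 3.2, this yields
$$\Psi(x)-\Psi(x')\le\langle Bh+e,x-x'\rangle+\langle w,\phi(x)-\phi(x')\rangle .$$
Since $\mu_t$ is a supergradient of $\Phi_\delta$ at $y_t$ and $0\le\Phi-\Phi_\delta\le C\delta$,
$$\psi(y_t)-\psi(y')\le\langle w,y'-y_t\rangle+C\delta .$$
Add the last two inequalities and use (B.3):
$$\Psi(x)+\psi(y_t)\le\Psi(x')+\psi(y')+2BY_+-(B-8RMH)Y_-+C\delta .$$
By (3.4), (B.2), and $\Psi(\lambda')+\psi(y')=\omega(v)$,
$$\Psi(x')+\psi(y')\le5\omega(v)+120RMH^3(W+\sqrt2\,Y_-).$$
Since $B=200RMH^3$, the total coefficient of $Y_-$ is at most $-1$. Moreover, (3.4) and (B.2) give $\Psi(\lambda_t)\le5\Psi(x)+BW$. Using $\delta\lesssim1/T$, we conclude that
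$$\Gamma_t+Y_-\lesssim\omega(v)+Y_++W+1/T. \tag{B.4}$$

On every instance, $\omega(v)\le\Gamma(\lambda^\star,v)\le2R\|v\|_\infty$, $Y_+\le\sqrt W$, and $W\le2$. This proves the first claim.

*Step 3: using regularity.* For $a\ge a'\ge0$, we have $a-a'\le2\sqrt a(\sqrt a-\sqrt{a'})$ and $a-a'\le\sqrt a\sqrt{a-a'}$. Thus, for both values of $p$ and every $z$,
$$[x(z)-x'(z)]_+\le2\sqrt{x(z)}\,d_p(x,x')^{1/p}.$$
By Cauchy–Schwarz,
$$Y_+\le2\sqrt{NW}\,d_p(x,x')^{1/p}. \tag{B.5}$$

Set $Z=\Gamma_t+Y_-+\beta\epsilon_t$. Apply the triangle inequality along the points $x,\lambda_t,\lambda^\star,\lambda',x'$. The two outer distances are bounded by (B.2). The two inner ones are bounded by (3.2) at $(\lambda_t,v')$ and at $(\lambda',v)$, where $\Gamma(\lambda',v)=\omega(v)\lesssim\beta\epsilon_t$ by (3.3). Since $\sigma\le1$, we obtain $\sigma\,d_p(x,x')^2\lesssim Z$.

Substituting this into (B.5) and (B.4) gives
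$$Z\lesssim\beta\epsilon_t+\sqrt{\epsilon_t}\,(Z/\sigma)^{1/(2p)} .$$
If the first term on the right is the larger one, then $Z\lesssim\beta\epsilon_t$. Otherwise, solving for $Z$ gives $Z\lesssim\sigma^{-1/(2p-1)}\epsilon_t^{\,p/(2p-1)}$. ∎

### B.3 Proof of Lemma 4.3

Define the bias $\mathbf b=\mathbb E\bar\phi-\mathbb E[\frac1T\sum_t\phi(\lambda_t)]$. It vanishes in class (I). In class (II), the conditional mean of $\widehat\phi_{t,i}-\phi_i(\lambda_t)$ lies in $[0,Md_1(x_t,\lambda_t)^2]$. Using (B.2) and Lemma 4.1 on $\mathcal G$, and $d_1^2\le2$ elsewhere,
$$0\le\mathbf b_i\le cMH^4NS\iota^2/T. \tag{B.6}$$
Hence, in both classes,
$$\mathrm{Gap}_T\le J^\star-\mathbb E\Big[\frac1T\sum_t\langle r,\lambda_t\rangle+F(\bar\phi)\Big]+\|\mathbf b\|_\infty .$$

By $F\ge\Phi$, concavity, and (3.1), we have $F(\bar\phi)\ge\frac1T\sum_t\Phi(y_t)-R\|\zeta_T\|_\infty/T$. The definition of $\Gamma_t$ reads
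$$J^\star-\langle r,\lambda_t\rangle-\Phi(y_t)=\Gamma_t-\langle\mu^\star,y_t-\phi(\lambda_t)\rangle .$$
By (3.1) again, $\mathbb E[\frac1T\sum_t(y_t-\phi(\lambda_t))]=\mathbf b-\mathbb E\zeta_T/T$. Together with (B.1) and (B.6), these facts give
$$\mathrm{Gap}_T-\frac1T\,\mathbb E\sum_t\Gamma_t\lesssim\frac1T .$$

It remains to discard $\mathcal G^c$. We always have $\Gamma_t\lesssim1+\|v_t\|_\infty$. By (B.1) and Minkowski's inequality, $(\mathbb E\|v_t\|_\infty^2)^{1/2}\le3M(1+\log T)$. Cauchy–Schwarz then gives $\mathbb E[\mathbb 1_{\mathcal G^c}\Gamma_t]\lesssim1/T$. ∎

### B.4 Proof of Theorem 4.4 (Regular Setting)

For $q\in\{1/2,2/3,1\}$, Jensen's inequality and Lemma 4.1 give $\frac1T\sum_t\epsilon_t^q\lesssim T^{-q}$ on $\mathcal G$. Insert the bounds of Lemma 4.2 into Lemma 4.3. ∎

### B.5 Proof of Lemma 4.5

Let $k(\theta)$ be $\nu$ plus the largest value of $\kappa$ among the maximizers of $I_\theta$. Comparing optimality at two parameters shows that $\kappa(x_\theta)\le\kappa(x_{\theta'})$ for any maximizers whenever $\theta<\theta'$. Thus $\log k$ is nondecreasing, with total increase at most $\log(1+1/\nu)$. By Lemma E.2(e), every $\theta$ outside a set of the stated measure satisfies
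$$k(\theta+s)\le e^{bs}\,k(\theta-s)\qquad\forall s>0. \tag{B.7}$$

Fix such a $\theta$. Then $k$ is continuous at $\theta$, so every maximizer has $\kappa(x_\theta)+\nu=k(\theta)=:k_0$. Put $a=\kappa(x)+\nu$ and $\varepsilon=I_\theta(x_\theta)-I_\theta(x)$. For any real $s$, a maximizer $x_{\theta+s}$ attaining $k(\theta+s)$ satisfies
$$I_\theta(x)+s\kappa(x)\le I_{\theta+s}(x_{\theta+s})\le I_\theta(x_\theta)+s\kappa(x_{\theta+s}).$$
Therefore $\varepsilon\ge s\,(a-k(\theta+s))$. Let $\eta=|a-k_0|/\max\{a,k_0\}$.

If $a\ge k_0$, take $s=\eta/(2b)$. By (B.7), $k(\theta+s)\le a(1-\eta)e^{\eta/2}\le a(1-\eta/2)$.

If $a<k_0$, take $s=-\eta/(2b)$. Then $k(\theta+s)\ge k_0e^{-\eta/2}\ge k_0(1-\eta/2)$, while $a=k_0(1-\eta)$.

In both cases, $\varepsilon\ge\eta^2\max\{a,k_0\}/(4b)$, which is the claim. ∎

### B.6 Proof of Lemma 4.6

Write $K=8Nm^2R^2b$, so that $\eta_K=20Nm\log(1+T)/(\alpha b)$. We may assume $b\ge1/\alpha$, since otherwise $\eta_K>1$.

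*Step 1: condition (3.3).* Fix $r$. We have $D(\mu)=D^0(\mu)+\langle\mu,u\rangle$. The function $D^0$ does not depend on $u$, is lower semicontinuous, and is infinite outside the $\ell_1$-ball of radius $R$.

Condition on all coordinates of $u$ except $u_i$. Apply Lemma 4.5 to $-D$ on this ball, with $\kappa(\mu)=(R-\mu_i)/(2R)$, $\theta=2Ru_i$, and $\nu=1$. By a union bound over $i$, except with probability $3m/(\alpha b)$,
$$(\mu_i-\mu_i^\star)^2\le32R^2b\,\big[D(\mu)-D(\mu^\star)\big]\qquad\forall\mu,\ \forall i .$$
By (2.2),
$$\omega(v)=\max_\mu\big\{\langle\mu^\star-\mu,v\rangle-[D(\mu)-D(\mu^\star)]\big\}\le8m^2R^2b\,\|v\|_\infty^2\le K\|v\|_\infty^2 .$$
This proves the second assertion. Letting $b\to\infty$ also shows that $\mu^\star$ is almost surely unique, so it is a measurable function of $(r,u)$.

*Step 2: absorbing the multiplier.* Let $\tau=2Rm/\alpha$. For $w\in\mathbb R^m$, define
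$$I_{r,w}(\lambda)=\langle r,\lambda\rangle+\max_{v'}\Big\{\Phi\big(\phi^0(\lambda)+w+v'\big)-\frac\tau2\|v'\|_2^2\Big\}.$$
Take $w=w(r,u):=u-\mu^\star/\tau$. Substituting $v'=v+\mu^\star/\tau$ and completing the square gives
$$\min_v\Big\{\Gamma(\lambda,v)+\frac\tau2\|v\|_2^2\Big\}=J^\star-\frac{\|\mu^\star\|_2^2}{2\tau}-I_{r,w}(\lambda).$$
The left side is nonnegative and vanishes at $\lambda^\star$. Hence $\lambda^\star$ maximizes $I_{r,w}$ on $\Lambda$, and for all $\lambda\in\Lambda$ and all $v$,
$$I_{r,w}(\lambda^\star)-I_{r,w}(\lambda)\le\Gamma(\lambda,v)+\frac{\tau m}2\|v\|_\infty^2. \tag{B.8}$$

*Step 3: the law of $(r,w)$.* Fix $r$. Since $\mu^\star(u)$ minimizes $D^0+\langle\cdot,u\rangle$, we have $\langle\mu^\star(u)-\mu^\star(u'),u-u'\rangle\le0$. It follows that
$$\|w(r,u)-w(r,u')\|_2\ge\|u-u'\|_2 .$$
The inverse of $u\mapsto w(r,u)$ is thus $1$-Lipschitz, so it does not increase Lebesgue measure.

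Moreover, $w$ lies in a fixed cube of side $\alpha+2R/\tau=\alpha(1+1/m)$. Let $\mathbb Q$ be the uniform law on the product of the reward cube and this cube. By Fubini's theorem, the law of $(r,w(r,u))$ is at most $(1+1/m)^m\,\mathbb Q\le e\,\mathbb Q$.

*Step 4: condition (3.2).* Under $\mathbb Q$, all coordinates of $(r,w)$ are independent. For each pair $z$, apply Lemma 4.5 to $I_{r,w}$ with $\kappa(\lambda)=\lambda(z)$, $\theta=r(z)$, and $\nu=1/T$. The exceptional set, where (B.7) fails for some $z$, is Borel. Its $\mathbb Q$-probability is at most $6N\log(1+T)/(\alpha b)$. By Step 3, $(r,w(r,u))$ falls in it with probability at most $17N\log(1+T)/(\alpha b)$.

For $a,a'\ge0$, we have
$$(\sqrt a-\sqrt{a'})^2\le\frac{(a-a')^2}{\max\{a,a'\}+\nu}+\nu .$$
Outside the exceptional set, summing over $z$ and using (B.8) gives
$$d_1(\lambda,\lambda^\star)^2\le4Nb\Big[\Gamma(\lambda,v)+\frac{\tau m}2\|v\|_\infty^2\Big]+\frac NT .$$
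Since $K\ge\max\{1,4Nb,\tau m/2\}$, this implies (3.2) with $\sigma=1/K$ and $\beta=K$. The failure probabilities of Steps 1 and 4 sum to at most $\eta_K$. ∎

### B.7 Proof of Theorem 4.7 (Smoothed Setting)

By Theorem 4.4 and Lemma 4.6, there is $Q\lesssim1$ such that $\mathrm{Gap}_T\le Q/\sqrt T$ always holds, and
$$\mathbb P_{r,u}\big(\mathrm{Gap}_T>QK/T\big)\le\frac Q{\alpha K}\qquad\forall K\ge1 .$$
Integrating the tail proves (4.1):
$$\mathbb E_{r,u}\big[[\mathrm{Gap}_T]_+\big]\le\frac QT\Big(1+\int_1^T\frac{Q\,dK}{\alpha K}\Big)\lesssim\frac1{\alpha T}.$$

Next, apply Lemma 4.6 at horizon $2^j$ with $K=j^3$. The failure probabilities are summable in $j$, and regularity at horizon $2^j$ implies regularity at every smaller horizon. The Borel–Cantelli lemma and Theorem 4.4 give the almost-everywhere claim.

For (4.2), note that in class (II) we have $\mu^\star\ge0$ and $\mu_1^\star=1$. Thus $L(\cdot,\mu^\star)$ is $\sigma$-strongly concave, and
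$$\Gamma(\lambda,v)\ge J^\star-L(\lambda,\mu^\star)\ge\frac\sigma2\,d_2(\lambda,\lambda^\star)^2 .$$
By Lemma 4.6, the instance is $(2,\sigma/2,K)$-regular with probability at least $1-\eta_K$. Theorem 4.4 and the same tail integration complete the proof. ∎

## C Supplementary Materials for Section 5

### C.1 Proof of Theorem 5.1

Work on $\mathcal G$, and let $a_t=[\delta-G(y_t)]_+$. Suppose that $a_t>0$. Near $x_t$, the objective in line 1 then coincides with the concave function
$$x\mapsto\langle r+Bh_t,x\rangle+F(\phi(x)+v_t)+C\big(G(\phi(x)+v_t)-\delta\big).$$
Hence $x_t$ maximizes this function on $\Lambda(\widehat P_t)$.

Let $\widetilde x$ be the occupancy measure of the Slater policy under $\widehat P_t$. By Lemma E.1,
$$G(\phi(\widetilde x)+v_t)\ge\xi-M\|v_t\|_\infty-2M^2H\langle h_t,\widetilde x\rangle .$$
The function $\langle r,x\rangle+F(\phi(x)+v_t)$ varies by at most $4M^2=C\xi/2$ on $\Delta$, and $B\ge2CM^2H$. Comparing $x_t$ with $\widetilde x$ therefore gives
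$$B\langle h_t,x_t\rangle-Ca_t\ge C\big(\xi/2-\delta-M\|v_t\|_\infty\big).$$
Since $\delta\le\xi/4$ and $C\ge1$, we get $a_t\le B\sqrt{W_t}+M\|v_t\|_\infty-\xi/4$. The inequality $s-\xi/4\le s^2/\xi$ now shows that, for every $t$,
$$a_t\le\frac2\xi\big(B^2W_t+M^2\|v_t\|_\infty^2\big).$$
By Lemma 4.1 and $B\ge M^2H^3$, we have $\sum_ta_t\le cB^2H^2NS\iota^3/\xi$. For large $c_1$, concavity and (3.1) give
$$G(\bar\phi)\ge\delta-\frac1T\sum_ta_t-\frac{2M^2\iota}T\ge\frac\delta2\qquad\text{on }\mathcal G .$$
This proves the first statement.

On every outcome, comparison with $\phi(\widetilde\lambda)$ and (B.1) give $G(\bar\phi)\ge-M^2\big(3+\frac1{TH}\sum_t\ell_t\big)$. Since $\mathbb E\ell_t^2\le2H^2$, Cauchy–Schwarz yields $\mathbb E[\mathbb 1_{\mathcal G^c}G(\bar\phi)]\ge-5M^2/T$. Hence $\mathbb EG(\bar\phi)\ge\delta/4$ for large $c_1$. By Jensen's inequality and (B.6),
$$G\Big(\mathbb E\Big[\frac1T\sum_t\phi(\lambda_t)\Big]\Big)\ge\mathbb EG(\bar\phi)-M\|\mathbf b\|_\infty\ge0 .\qquad∎$$

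## D Supplementary Materials for Section 6

The states are $s_0,s_+,s_-$, and the last two are absorbing. Let $\gamma=1/2$, $\rho(s_0)=\varrho$, and $\rho(s_-)=1-\varrho$. From $s_0$, each action leads to $s_+$ or $s_-$, with probabilities determined by an unknown parameter $\theta$.

Write $y=\pi(1|s_0)$, and let $\bar y$ be its average over the episodes. Then $\lambda(s_0,1)=\varrho y/2$, and $\bar\lambda$ corresponds to $y=\mathbb E\bar y$. We write $\lambda(s)$ for the mass of a state.

For $\epsilon\le1/4$, the KL divergence between Bernoulli laws with means $\frac12\pm\epsilon$ is at most $16\epsilon^2$. In both constructions below, the chain rule and Pinsker's inequality then show that the laws of the history under $\theta=\pm\epsilon$ satisfy
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\tfrac12\qquad\text{whenever } T\varrho\epsilon^2\le1/32. \tag{D.1}$$

### D.1 Proof of Theorem 6.1

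Let actions $1$ and $2$ lead to $s_+$ with probabilities $\frac12+\theta$ and $\frac12-\theta$. Then
$$\lambda(s_+)=\frac\varrho2\Big(\frac12+\theta(2y-1)\Big).$$
Let $U_\theta(y)$ be the objective after optimizing the actions at $s_\pm$. Suppose that (D.1) holds and that $\operatorname{sign}(\theta)U_\theta'\ge a$ on $[0,1]$ for $\theta=\pm\epsilon$. Then the average of $f^\star-f(\bar\lambda)$ over the two signs is at least
$$\frac a2\big(\mathbb E_+[1-\bar y]+\mathbb E_-[\bar y]\big)\ge\frac a4. \tag{D.2}$$

***(I).*** Take $\varrho=1$, $\epsilon=1/(8\sqrt T)$, and $f(\lambda)=\lambda(s_+)+\langle r,\lambda\rangle$, with $r$ uniform on $[0,\alpha]^6$. With $r_\pm=\max_ar(s_\pm,a)$,
$$U_\theta'=\theta(1+r_+-r_-)+\tfrac12\big(r(s_0,1)-r(s_0,2)\big).$$
The event $|r(s_0,1)-r(s_0,2)|\le\epsilon/2$ has probability at least $\min\{1,\epsilon/(2\alpha)\}$. On this event, (D.2) applies with $a=\epsilon/2$. Elsewhere the gap is nonnegative. Averaging over $r$ shows that one fixed sign of $\theta$ satisfies the claim.

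***(II).*** Take $\varrho=\epsilon=T^{-1/3}/4$ and $f(\lambda)=\lambda(s_+)-\frac14\|\lambda\|_2^2$. Uniform actions are optimal at $s_\pm$, and
$$U_\theta'(y)=\varrho\theta\Big(1-\frac{\lambda(s_+)-\lambda(s_-)}4\Big)-\frac{\varrho^2}8(2y-1).$$
Thus (D.2) applies with $a=\epsilon^2/2$. ∎

### D.2 Proof of Theorem 6.2

Let $\varrho=1$, and let both actions lead to $s_+$ with probability $\frac12+\theta$, where $|\theta|\le1/8$. For $r\in[0,1/4]^6$ and $u\in[-1/2,0]$, set
$$f(\lambda)=-4\lambda(s_0,1)+\langle r,\lambda\rangle,$$
$$g(\lambda)=2\lambda(s_0,1)-2\lambda(s_+)+\tfrac12+u=y-\theta+u .$$
Slater's condition holds with $\xi=1/4$. The objective has slope $-k$ in $y$, for some $k\in[1,3]$. The optimal choice is $y^\star=[\theta-u]_+$, and
$$f^\star-f(\bar\lambda)\ge k(\mathbb E\bar y-y^\star).$$

***(I).*** Take $u=0$ and $\theta\in\{\epsilon,0\}$, with $\epsilon=1/(8\sqrt{T\log T})$. Under $\mathbb P_\epsilon$, the variable $\log(d\mathbb P_\epsilon/d\mathbb P_0)$ is a sum of $T$ independent terms. Each has mean at most $4\epsilon^2$ and range at most $8\epsilon$. By Hoeffding's inequality, the sum exceeds $2$ with probability at most $T^{-2}$.

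If $g(\bar\lambda)\ge0$ under $\theta=\epsilon$, then
$$\epsilon\le\mathbb E_\epsilon\bar y\le e^2\,\mathbb E_0\bar y+T^{-2}.$$
Under $\theta=0$, the gap is therefore at least $\mathbb E_0\bar y\ge c\epsilon$.

***(II).*** Take $u$ uniform on $[-1/2,-1/4]$ and $\theta=\pm\epsilon$, with $\epsilon=1/(8\sqrt T)$. Then $-\frac1T\sum_tg(\lambda_t)=y^\star-\bar y$. For each $(r,u)$, the quantity to be bounded is at least
$$k\,\mathbb E[\bar y-y^\star]+2k\,\mathbb E\big[[y^\star-\bar y]_+\big]\ge\mathbb E|\bar y-y^\star| .$$
The two values of $y^\star$ differ by $2\epsilon$. By (D.1), the right sides for the two signs sum to at least $\epsilon$. Averaging over $(r,u)$ and fixing the worse sign completes the proof. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Simulation).** *Let $\lambda,\lambda'$ be the occupancy measures of one stationary policy under kernels $P,P'$. Suppose that $d_1(P(\cdot|z),P'(\cdot|z))\le h(z)$ for all $z$. Then*
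$$\|\lambda-\lambda'\|_1\le2H\langle h,\lambda'\rangle,\qquad d_1(\lambda,\lambda')^2\le4H^2\langle h^2,\lambda'\rangle .$$
*By symmetry, $\lambda'$ may be replaced by $\lambda$ on the right.*

*Proof.* The flow equations give $\|\lambda-\lambda'\|_1\le\gamma\|\lambda-\lambda'\|_1+2\gamma\langle h,\lambda'\rangle$, which proves the first bound. The function $d_1^2$ is jointly convex and does not increase under Markov kernels. Writing $\lambda P$ for the law of the next state, we obtain
$$d_1(\lambda,\lambda')\le\sqrt\gamma\,d_1(\lambda P,\lambda'P')\le\sqrt\gamma\Big(d_1(\lambda,\lambda')+\sqrt{\langle h^2,\lambda'\rangle}\Big).$$
The second bound follows from $1-\sqrt\gamma\ge1/(2H)$. ∎

**Lemma E.2 (Classical inequalities).**

- **(a)** *Method of types.* The empirical law $\widehat q$ of $n$ independent samples from a law $q$ on $S$ points satisfies $\mathbb P(\mathrm{KL}(\widehat q\|q)>x)\le(n+1)^Se^{-nx}$. Also, $d_1(\widehat q,q)^2\le\mathrm{KL}(\widehat q\|q)$.
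- **(b)** *Multiplicative Chernoff bound.* For adapted $Y_1,\dots,Y_T\in[0,2]$, with probability at least $1-e^{-x}$, we have $\sum_t\mathbb E[Y_t|\mathcal F_{t-1}]\le2\sum_tY_t+4x$.
- **(c)** *Bernstein's inequality.* Let $Y_k$ be martingale differences with $\mathbb E[e^{|Y_k|/b}|\mathcal F_{k-1}]\le2$. For deterministic weights $a_k$ and $x\ge1$, we have $\mathbb P(|\sum_ka_kY_k|>cbx\|a\|_2)\le2e^{-x}$.
- **(d)** *Hardy–Copson inequality.* For $a_j\ge0$, we have $\sum_{n\ge1}\big(\sum_{j\ge n}a_j/j\big)^2\le4\sum_ja_j^2$.
- **(e)** *Hardy–Littlewood maximal inequality.* Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing with total increase at most $a$. The set of $\theta$ such that $\varphi(\theta+s)-\varphi(\theta-s)>bs$ for some $s>0$ has Lebesgue measure at most $6a/b$.
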